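# Global Optimal Estimation of Ratios of Normalizing Constants with Different Dimensions from Joint and Conditional Draws

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen and Shao (1997a) optimized importance, bridge and ratio importance sampling for two densities of different dimensions. Their smallest asymptotic relative mean-square error is $D^2$, where $D$ is the $L^1$ distance between the marginals of the common parameter. We optimize over all adaptive procedures that use exact joint draws and exact conditional draws of blocks of coordinates, at given costs. In the local minimax sense, with the baseline measure treated as unknown, the least error per unit cost is $4W^2\le D^2$, where $W$ is a transport distance determined by the costs. One procedure attains this value for every pair of densities, without computing a conditional normalizing constant. We also find the worst-case asymptotic error, within a factor of 40, for procedures that access the densities pointwise and take joint draws and conditional draws of the extra parameter. For these procedures the value $D^2$ cannot be attained uniformly.

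*Key words and phrases:* Bayes factor, conditional sampling, local minimax bound, nested simulation, optimal transport, ratio importance sampling.

## 1. Introduction

Suppose that a Bayesian model with parameter $\theta\in R^k$ is compared with a larger model with parameter $x=(\theta,\psi)\in R^{k+d}$. If $p_1(\theta)$ and $p_2(\theta,\psi)$ are the two products of likelihood and prior, the Bayes factor is
$$r=c_1/c_2,\qquad c_1=\int p_1\,d\theta,\quad c_2=\int p_2\,d\theta\,d\psi .$$
In what follows, $p_1$ and $p_2$ are any nonnegative functions with finite positive integrals. Write $\pi_i=p_i/c_i$, $c(\theta)=\int p_2\,d\psi$ and $\pi_{21}=c(\theta)/c_2$, and let $\|\cdot\|$ be the $L^1$ norm.

Chen and Shao (1997a) equalize the dimensions by multiplying $p_1$ by a known conditional density $w(\psi|\theta)$, called the weight. They then apply importance sampling, bridge sampling (Meng and Wong (1996)) or ratio importance sampling (RIS; Torrie and Valleau (1977), Chen and Shao (1997b)). Put
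$$D=\|\pi_1-\pi_{21}\|,\qquad D_w=\|\pi_1w-\pi_2\|\ge D .$$
For a given weight, the least asymptotic relative mean-square error of RIS is $D_w^2$. Their main result, Theorem 3.2, shows that $w=\pi_2(\psi|\theta)$ is optimal for all three methods. The smallest of the three resulting errors is that of RIS, namely $D^2$.

That theorem compares three families of estimators, all based on independent joint draws. It does not say whether other procedures do better, for instance by using cheaper conditional draws. Its optimal weight also involves the unknown function $c(\theta)$. Chen and Shao obtain this weight by quadrature or by a growing number of inner draws, and the error $D^2$ does not count that work.

Later research addresses parts of the problem. Guédon, Baey and Kuhn (2024) attain the squared $L^1$ distance in equal dimensions by stochastic approximation, which gives $D_w^2$ here. Xing (2022) learns the weight for bridge sampling with a normalizing flow. Kong et al. (2003) compare general estimators by treating the baseline measure as unknown. For prescribed sampling densities, efficiency in that model goes back to Gill, Vardi and Wellner (1988), and Micaletto (2026) gives finite-sample upper and lower bounds. Guo et al. (2026) prove lower bounds, up to constants, for adaptive choices of temperature. For Markov chain output, Greenwood, McKeague and Wefelmeyer (1998) give information bounds for a fixed Gibbs sampler, and Chak et al. (2023) optimize the sampling density of a Langevin diffusion, explicitly in dimension one.

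We prove three results that, to our knowledge, are new. A joint draw costs one unit throughout.

1. Among all adaptive procedures using joint and conditional draws, the local minimax error in the unknown-baseline model is $4W^2(\pi_1,\pi_{21})$, for a transport distance $W$ defined by the costs. With joint draws alone this is $D^2$. If a draw of $\theta$ given $\psi$ is also available at cost $\kappa<1$, it is $\kappa D^2$, and $\pi_2(\psi|\theta)$ is in general no longer an optimal weight.

2. If the weight is fixed and inner draws of $\psi$ given $\theta$ cost $\kappa\le1$, the local minimax error is exactly $\{(1-\sqrt\kappa)D+\sqrt\kappa D_w\}^2$.

3. With these inner draws, consider procedures that access the densities only pointwise. Over problems with $D\le\delta$, $D_w\le\Delta$ and bounded $|\log r|$, the asymptotic minimax error is of order $\Delta(\delta+\kappa\Delta)$. This result does not use the unknown-baseline model, and a simple algorithm attains the order.

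Section 2 describes the procedures and a nested form of RIS. Section 3 contains the optimality theorems, and Section 4 the algorithms that attain the bounds. Section 5 gives two examples, and Section 6 concludes.

## 2. Monte Carlo Estimators

Write $f_1=p_1w$ and $f_2=p_2$, so that $\int f_i\,dx=c_i$.

**Draws and Costs**

Let $I=\{1,\dots,k+d\}$, and let $\mathcal B$ be a family of nonempty subsets of $I$, called blocks, with $I\in\mathcal B$. Block $B$ has cost $\kappa_B\in(0,1]$, and $\kappa_I=1$.

To request a *draw*, one specifies a block $B$, values $x_{-B}$ of the other coordinates, and a function $q\ge0$. One pays $\kappa_B$ and receives $x_B$ with density proportional to $q(x_B,x_{-B})$. The case $B=I$ is a joint draw. A request for which the integral is zero or infinite ends the run.

A *procedure* with budget $n$ chooses its requests sequentially, using past results and auxiliary randomness. It spends at most $n$ and reports an estimate $\hat r_n$. Importance sampling, bridge sampling, RIS, path sampling and Gibbs samplers with blocks in $\mathcal B$ are all of this form.

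A procedure is *pointwise* if it accesses $p_1,w,p_2$ in only two ways:

- It evaluates them, free of charge, at no more than $T_n$ adaptively chosen points. Here $T_n$ may be any finite number depending only on $n$.
- It requests draws with $q(x)=H(x,p_1(\theta),w(\psi|\theta),p_2(x))$, where $H$ is chosen from past results.

**Nested Ratio Importance Sampling**

Let $f_0$ be the standard normal density on $R^{k+d}$, and put $s=f_0+f_1+f_2$. A *design* consists of a weight $w$, an integer $M\ge2$, and functions $q_B,h_B$ for $B\in\mathcal B$. We require that $q_B/s$ be bounded away from zero and infinity, that $h_B/s$ be bounded, and that $\sum_Bh_B=0$. Put $q=\sum_Bq_B$, $Z=\int q$ and $M_B=\lfloor M/\kappa_B\rfloor$.

One replicate is produced as follows. Take a joint draw $X_0$ from $q$, and select $B$ with probability $q_B(X_0)/q(X_0)$. Keeping the coordinates outside $B$ fixed, take $M_B$ conditional draws $X_1,\dots,X_{M_B}$ from $q_B$. Record
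$$A=\frac1{M_B}\sum_{l=1}^{M_B}\Big(\frac{f_1}{q}+\frac{h_B}{q_B}\Big)(X_l),\qquad C=\frac1{M_B}\sum_{l=1}^{M_B}\frac{f_2}{q}(X_l).$$
A replicate costs at most $1+M$. Each $X_l$ has the same law as $X_0$ given $B$, so $EA=c_1/Z$ and $EC=c_2/Z$. From $N$ independent replicates we form
$$\hat r=\bar A/\bar C, \tag{2.1}$$
projected onto $[0,N]$ and set to zero if $\bar C=0$. When $\mathcal B=\{I\}$, this is an ordinary RIS estimator.

## 3. Global Optimal Monte Carlo Methods

A constant estimator has no error at one particular problem, so a comparison of all procedures must involve neighboring problems. Following Kong et al. (2003), we perturb the baseline measure. For a function $b$ with $\log b$ bounded, let $E_b$ denote expectation when the procedure is unchanged but every draw comes from $qb$ in place of $q$. The target is then $r_b=\int bf_1/\int bf_2$. For a method that uses only ratios of unnormalized densities, this amounts to running it on the problem $(bf_1,bf_2)$. Define
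$$ARE^2_{\theta,\psi}=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\log b|\le\eta}\ nE_b(\hat r_n/r_b-1)^2 .$$
Define $ARE^2_\theta$ in the same way, with $b$ restricted to functions of $\theta$. Both are upper bounds on the usual asymptotic error, which takes $b=1$.

A factor $b(\theta)$ leaves $\pi_2(\psi|\theta)$ unchanged, and $r_b$ then does not depend on $w$. Thus $ARE^2_\theta$ is the criterion when any weight may be used, including the exact conditional density, as in Chen and Shao's theorem. The criterion $ARE^2_{\theta,\psi}$ applies when a method relies on no normalized density other than the given $w$.

For $S\subset I$, let $\ell(S)$ be the least value of $\sum_i\sqrt{\kappa_{B_i}}$ over covers of $S$ by blocks, with $\ell(\emptyset)=0$. Set
$$\rho(x,y)=\ell(\{i:x_i\ne y_i\}),\qquad W(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}E\rho(X,Y).$$
The same formulas define $\rho$ and $W$ on the $\theta$ space. Since $\ell$ is monotone and subadditive, $\rho$ is a lower semicontinuous metric. It is bounded by one, so $2W(\mu,\nu)\le\|\mu-\nu\|$.

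We use Kantorovich duality for lower semicontinuous costs (Villani (2003), Theorem 1.3). It states that the infimum is attained, and that it equals the supremum of $\int u_1\,d\mu-\int u_2\,d\nu$ over bounded continuous functions with $u_1(x)-u_2(y)\le\rho(x,y)$. For such a pair, put
$$u(x)=\inf_y\{u_2(y)+\rho(x,y)\}=\min_S\{\ell(S)+\inf_{y_S}u_2(y_S,x_{-S})\}.$$
This function is upper semicontinuous, is 1-Lipschitz for $\rho$, and lies between $u_1$ and $u_2$. Hence
$$W(\mu,\nu)=\sup\Big\{\int u\,d(\mu-\nu):\ u\text{ bounded Borel},\ |u(x)-u(y)|\le\rho(x,y)\Big\}. \tag{3.1}$$

The upper bounds rest on three lemmas. The first is a uniform version of the delta method.

**Lemma 3.1.** *Let $(A_i,C_i)$, $i\le N$, be independent copies of a pair $(A,C)$, and let $K=(\log N)^2$. Assume that $|A|,|C|\le K$, $EC\ge1/K$ and $r=EA/EC\in[1/K,K]$. Put*
$$Y=\frac A{EA}-\frac C{EC},\qquad\sigma^2=EY^2,\qquad\hat\sigma^2=\frac1N\sum_i\Big(\frac{A_i}{\bar A}-\frac{C_i}{\bar C}\Big)^2 .$$
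*If $N$ exceeds a universal constant, then $\sigma^2\le4K^6$ and the estimator (2.1) satisfies*
$$|NE(\hat r/r-1)^2-\sigma^2|\le N^{-1/5}.$$
*Moreover, with probability at least $1-N^{-4}$, both $|\hat r/r-1|$ and $|\hat\sigma^2-\sigma^2|$ are at most $N^{-1/5}$.*

**Proof.** We have $EA\ge K^{-2}$, so $|Y|\le2K^3$. Let $G$ be the event that the sample means of $A,C,A^2,AC,C^2$ are all within $N^{-1/4}$ of their expectations. Hoeffding's inequality gives $P(G^c)\le10\exp\{-\sqrt N/(2K^4)\}\le N^{-4}$ for large $N$.

On $G$ the projection is inactive, and
$$\hat r/r-1=\bar Y\,EC/\bar C=\bar Y\{1+O(KN^{-1/4})\}.$$
Also on $G$, both $|\bar Y|$ and $|\hat\sigma^2-\sigma^2|$ are at most $N^{-1/4}$ times a fixed polynomial in $K$. On $G^c$ we have $|\hat r/r-1|\le KN+1$ and $|\bar Y|\le2K^3$. The assertions follow from $NE\bar Y^2=\sigma^2$. ∎

The second lemma splits a difference of densities into parts that can each be handled by one block. For the Hamming metric on a finite product space, this description of the transport distance is known; see De Palma et al. (2021).

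**Lemma 3.2.** *For probability densities $\mu,\nu$ on $R^{k+d}$, there are integrable functions $m_B$ such that*
$$\sum_Bm_B=\mu-\nu,\qquad\int m_B\,dx_B=0\ \text{ a.e.},\qquad\sum_B\sqrt{\kappa_B}\,\|m_B\|\le2W(\mu,\nu).$$

**Proof.** Take an optimal coupling $(X,Y)$, and let $G_S$ be the event that $X$ and $Y$ differ exactly on $S$. Let $\mu_S$ and $\nu_S$ be the subprobability densities of $X$ and $Y$ on $G_S$. They have a common marginal $z_S(x_{-S})$, and $\mu_\emptyset=\nu_\emptyset$.

For $S\ne\emptyset$, take a cover $B_1,\dots,B_l$ attaining $\ell(S)$, and partition $S$ into sets $S_i\subset B_i$. With $U_i=S_1\cup\dots\cup S_i$ and $0/0=0$, define
$$\mu_{S,i}=\frac1{z_S}\Big(\int\nu_S\,dx_{S\setminus U_i}\Big)\Big(\int\mu_S\,dx_{U_i}\Big),\qquad 0\le i\le l .$$
Each $\mu_{S,i}$ is nonnegative with mass $P(G_S)$. Also $\mu_{S,0}=\mu_S$, $\mu_{S,l}=\nu_S$, and
$$\int\mu_{S,i-1}\,dx_{S_i}=\frac1{z_S}\Big(\int\nu_S\,dx_{S\setminus U_{i-1}}\Big)\Big(\int\mu_S\,dx_{U_i}\Big)=\int\mu_{S,i}\,dx_{S_i}.$$
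Let $m_B$ be the sum of $\mu_{S,i-1}-\mu_{S,i}$ over all $(S,i)$ with $B_i=B$. The first two properties follow. The weighted sum of norms is at most $\sum_S2P(G_S)\ell(S)=2W(\mu,\nu)$. ∎

A *step function* will mean a function that is constant on each of finitely many disjoint dyadic cubes and on the complement of their union. A *step design* is a design in which all $q_B/s$ and $h_B/s$ are rational-valued step functions. There are countably many for each weight. For any design put $v=(1+M)\sigma^2$, with $\sigma^2$ as in Lemma 3.1.

**Lemma 3.3.** *The infimum of $v$ over step designs with weight $w$ is at most $4W^2(\pi_1w,\pi_2)$.*

**Proof.** Write $f=\pi_1w-\pi_2$. For a design, define
$$m'_B=\frac{fq_B}q+\frac{h_B}{c_1},\qquad y_B=\frac{Zm_B'}{q_B},\qquad\bar y_B=\frac{Z\int m_B'\,dx_B}{\int q_B\,dx_B}.$$
Then $Y$ is the average of the $y_B(X_l)$. Given $B$ and the fixed coordinates, these terms are independent with mean $\bar y_B$. Therefore
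$$\sigma^2=\sum_B\int\frac{q_B}Z\Big\{\Big(1-\frac1{M_B}\Big)\bar y_B^2+\frac{y_B^2}{M_B}\Big\}dx. \tag{3.2}$$

Apply Lemma 3.2 to $\pi_1w$ and $\pi_2$, and fix $\gamma>0$. For $B\ne I$, let $m_B'$ be $m_B$ truncated in absolute value at a large multiple of $s$, and put $m_I'=f-\sum_{B\ne I}m_B'$. All $m_B'/s$ are bounded, and $\|m_B'-m_B\|\le\gamma$ for all $B$ if the multiple is large enough. These functions arise from the design
$$q_B=\sqrt{\kappa_B}\,|m_B'|+\gamma s,\qquad h_B=c_1(m_B'-fq_B/q).$$
For this design, $Z\le2W(\pi_1w,\pi_2)+O(\gamma)$ and $|y_B|,|\bar y_B|\le Z/\sqrt{\kappa_B}$. Since $\int m_B\,dx_B=0$,
$$\int\frac{q_B}Z|\bar y_B|\,dx=\int\Big|\int m_B'\,dx_B\Big|\,dx_{-B}\le\gamma .$$
Using $\kappa_BM_B\ge M-1$ in (3.2), we obtain
$$v\le(1+M)\Big\{\gamma Z\sum_B\kappa_B^{-1/2}+\frac{Z^2}{M-1}\Big\}.$$
Letting $\gamma\to0$ and then $M\to\infty$ proves the bound for general designs.

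Finally, approximate $q_B/s$ and $h_B/s$ almost everywhere by rational step functions. This can be done with uniform bounds, with $q_B/s$ bounded away from zero, and with $h_I=-\sum_{B\ne I}h_B$. Dominated convergence, first in $x_B$ and then in $x$, shows that (3.2) converges. ∎

The lower bounds use the van Trees inequality (Gill and Levit (1995)) with a squared-cosine prior, in the following form. Suppose a family $P_t$, $|t|\le t_0$, has a smooth likelihood with Fisher information at most $J$, and $r(t)$ is continuously differentiable. Then every estimator satisfies
$$\sup_tE_t\{\hat r-r(t)\}^2\ge\frac{\min_tr'(t)^2}{J+10/t_0^2}. \tag{3.3}$$

**Theorem 3.1.** *Every procedure satisfies*
$$ARE^2_{\theta,\psi}\ge4W^2(\pi_1w,\pi_2),\qquad ARE^2_\theta\ge4W^2(\pi_1,\pi_{21}).$$

**Proof.** Let $u$ be as in (3.1), and take $b=e^{tu}$. Let $X_i$ be the $i$th draw, including its fixed coordinates, and let $Q_i$ be its law given the past when $b=1$. The likelihood ratio of the run is
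$$\prod_i\frac{e^{tu(X_i)}}{\int e^{tu}\,dQ_i},$$
and the number of factors is bounded. The score is the sum of the martingale differences $u(X_i)-E_t\{u(X_i)\mid\text{past}\}$.

When only block $B$ varies, $u$ stays in an interval of length $\sqrt{\kappa_B}$. The corresponding difference therefore has conditional variance at most $\kappa_B/4$. The total cost is at most $n$, so the Fisher information is at most $n/4$.

For $r(t)=r_b$ we have $r'(0)/r(0)=\int u(\pi_1w-\pi_2)\,dx$. Apply (3.3) with $t_0\sup|u|\le\eta$, multiply by $n/\max_tr(t)^2$, and let $n\to\infty$ and then $t_0\to0$. This gives the lower bound $4\{\int u(\pi_1w-\pi_2)\,dx\}^2$, and (3.1) yields the first assertion. For the second, use $u=u(\theta)$ and (3.1) on the $\theta$ space. ∎

We can now state the main result.

**Theorem 3.2.** *Let $p_1,p_2,w$ be arbitrary, and let the blocks and costs be as in Section 2. With minima taken over all procedures,*
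$$\min ARE^2_{\theta,\psi}=4W^2(\pi_1w,\pi_2), \tag{3.4}$$
$$\min ARE^2_\theta=\min_w4W^2(\pi_1w,\pi_2)=4W^2(\pi_1,\pi_{21})\le D^2. \tag{3.5}$$
*If $(\Theta,\Theta')$ is an optimal coupling of $\pi_1$ and $\pi_{21}$, an optimal weight is*
$$w_{opt}(\psi|\theta)=E\{\pi_2(\psi|\Theta')\mid\Theta=\theta\}. \tag{3.6}$$
*Each of the two minimal errors is attained by a pointwise procedure that is the same for all densities.*

**Proof.** Dropping the $\psi$ coordinates does not increase $\rho$. Hence $W(\pi_1w,\pi_2)\ge W(\pi_1,\pi_{21})$ for every $w$. Given $(\Theta,\Theta')$, draw $\Psi$ from $\pi_2(\cdot|\Theta')$. Then $(\Theta,\Psi)\sim\pi_1w_{opt}$ and $(\Theta',\Psi)\sim\pi_2$, and the distance between these points is $\rho(\Theta,\Theta')$. So equality holds for $w_{opt}$.

The lower bounds in (3.4) and (3.5) are Theorem 3.1. Proposition 4.1 below gives a pointwise procedure whose error is at most the infimum of $v$ over any prescribed countable list of step designs. For (3.4), list all step designs with weight $w$ and use Lemma 3.3.

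For (3.5), fix a countable $L^1$-dense set of probability densities on $R^d$. Consider the countably many weights that are step functions of $\theta$ with values in this set. Whatever $\pi_1$ and $w_{opt}$ are, these weights make $\|\pi_1w-\pi_1w_{opt}\|$ arbitrarily small. By the triangle inequality, they bring $W(\pi_1w,\pi_2)$ arbitrarily close to $W(\pi_1,\pi_{21})$. List all step designs with these weights and use Lemma 3.3 again. ∎

**Corollary 3.1.**

(i) *With joint draws only, $\min ARE_\theta^2=D^2$.*

(ii) *With joint draws and draws of $\theta$ given $\psi$ at cost $\kappa$, $\min ARE_\theta^2=\kappa D^2$.*

(iii) *With joint draws and draws of $\psi$ given $\theta$ at cost $\kappa$,*
$$\min ARE^2_{\theta,\psi}=\{(1-\sqrt\kappa)D+\sqrt\kappa\,D_w\}^2 .$$

**Proof.** In (i) and (ii), the metric on the $\theta$ space is $1\{\theta\ne\theta'\}$ and $\sqrt\kappa\,1\{\theta\ne\theta'\}$, respectively. For (iii), consider any $\mathcal B=\{I,B\}$ with $\kappa_B=\kappa$. Then
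$$\rho(x,y)=(1-\sqrt\kappa)1\{x_{-B}\ne y_{-B}\}+\sqrt\kappa\,1\{x\ne y\}.$$
One coupling minimizes both expectations: put the mass $\min(\mu,\nu)$ on the diagonal, and couple the $x_{-B}$ marginals of the remainders maximally. Writing $\mu_{-B},\nu_{-B}$ for the marginals, we get
$$2W(\mu,\nu)=(1-\sqrt\kappa)\|\mu_{-B}-\nu_{-B}\|+\sqrt\kappa\,\|\mu-\nu\|, \tag{3.7}$$
which gives (iii). ∎

In Theorem 3.2 the problem stays fixed while the budget grows, so a procedure has time to learn how $c(\theta)$ varies. The next theorem shows what can be guaranteed uniformly over problems. No factor $b$ appears in it.

Fix $0<\delta\le\Delta\le2$ and $r_0\ge2$. Let $\mathcal P$ be the set of triples $(p_1,w,p_2)$ with $D\le\delta$, $D_w\le\Delta$ and $1/r_0\le r\le r_0$. Put
$$V_n=\inf\ \sup_{\mathcal P}\ nE(\hat r_n/r-1)^2,$$
where the infimum is over pointwise procedures.

**Theorem 3.3.** *Let $k,d\ge1$. With joint draws and draws of $\psi$ given $\theta$ at cost $\kappa$,*
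$$\frac{\Delta(\delta+\kappa\Delta)}{20}\le\liminf_nV_n\le\limsup_nV_n\le2\Delta(\delta+\kappa\Delta).$$
*The bound $\liminf_nV_n\ge\delta\Delta/16$ holds even if each free evaluation also returns the exact value of $c(\theta)$.*

**Proof.** The upper bound is Proposition 4.2. We prove the two lower bounds $\delta\Delta/16$ and $\kappa\Delta^2/4$. Their average with weights $4/5$ and $1/5$ is the stated bound. We take $k=d=1$; any further coordinates can be made uniform on a unit cube.

*Random problems.* Fix $\omega\in(\Delta/4,\Delta/2)$ and a large $\beta$. For $\theta\in[0,1]$, let
$$p_1=1,\qquad w=(1-\omega)1_{[0,1]}(\psi)+\omega1_{(1,2]}(\psi),$$
$$p_2=(1-\omega)1_{[0,1]}(\psi)+\beta\zeta(\theta,\psi)1_{(2,3]}(\psi),$$
and let $p_1=p_2=0$ for other $\theta$. Here $\zeta\in\{0,1\}$ is constant on each cell of a uniform $L\times L$ grid on $[0,1]\times(2,3]$.

A column consists of the cells over one $\theta$ interval. Columns are independently *heavy* with probability $g/\beta$, and otherwise *light*. Given the column types, cells are independent. A cell equals one with probability $1-a/\beta$ in a heavy column and $a/\beta$ in a light column. We use two families indexed by $|t|\le t_0$:
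$$\text{(I)}\quad a=\omega-\delta/4,\ \ g=\delta/4+t;\qquad\qquad\text{(II)}\quad a=\omega+t,\ \ g=0.$$

Keep $n$ fixed, and let $L\to\infty$ and then $\beta\to\infty$. In both families, Chebyshev's inequality gives, uniformly in $t$,
$$c_2=1+t+o_P(1),\qquad\|p_1w-p_2\|=2\omega+t+o_P(1),$$
$$\int|p_1(\theta)-c(\theta)|\,d\theta\le g+|\omega-a|+o_P(1).$$
Also $c_1=1$ and $\|p_2-\pi_2\|=|c_2-1|$. Thus $D\le\delta/2+2t_0+o_P(1)$ and $D_w\le2\omega+2t_0+o_P(1)$. For small $t_0$, the problem belongs to $\mathcal P$ with probability tending to one.

Projecting $\hat r_n$ onto $[1/r_0,r_0]$ does not increase its loss on $\mathcal P$, so we may assume that it is bounded. With $r(t)=1/(1+t)$, it follows that
$$\sup_tE_t\{\hat r_n-r(t)\}^2\le(1-t_0)^{-2}\sup_{\mathcal P}E(\hat r_n/r-1)^2+o(1), \tag{3.8}$$
where $E_t$ includes the randomness of $\zeta$.

*Simulating a draw.* We show that any requested draw can be generated by reading few cells. For each cell $Q$ and each $i\in\{0,1\}$, let $\lambda_{Q,i}$ be the mass that the sampling function would assign to $Q$ if $\zeta=i$ there. For a conditional draw, use the section of $Q$ at the given $\theta$. Let $\lambda_*$ be the mass outside the grid. Since the procedure is pointwise, these numbers are determined by the request and require no knowledge of $\zeta$.

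Start independent exponential clocks with these rates, and examine them in the order in which they ring. At clock $(Q,i)$, read $\zeta$ on $Q$ and stop if it equals $i$. At clock $*$, stop. The stopping clock is the first among those whose rates are the true masses, so it selects a region with the correct probability. The point within that region can then be generated without further reading. Improper requests are also recognized, if clocks of infinite rate ring at once and clocks of rate zero never ring.

Given the column types and the past, an unread cell takes either specified value with probability at least $a/\beta$. Hence a draw reads at most $\beta/a$ new cells in conditional expectation. A conditional draw touches at most one column. An evaluation reads at most one cell, or at most one column if it returns $c(\theta)$.

*Information.* In family (I), reveal the type of a column when it is first touched. Only these Bernoulli variables have conditional laws depending on $t$. There are at most $n$ joint draws and $n/\kappa$ conditional draws, so the expected number of revealed types is at most $n\beta/a+n/\kappa+T_n$. The successive scores are martingale differences, so the Fisher information of the simulated run is at most
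$$\frac{n\beta/a+n/\kappa+T_n}{\beta g(1-g/\beta)}\longrightarrow\frac n{ag}\qquad(\beta\to\infty).$$
In family (II), the cells are independent Bernoulli variables with mean $a/\beta$, and there are at most $n/\kappa$ draws in all. The information is at most
$$\frac{n\beta/(\kappa a)+T_n}{\beta a(1-a/\beta)}\longrightarrow\frac n{\kappa a^2}.$$
Neither bound depends on $L$.

Combine (3.3) with (3.8), and take the limits in $L$ and $\beta$. The resulting inequalities do not depend on the procedure or on $T_n$. Letting $n\to\infty$ and then $t_0\to0$ gives
$$\liminf_nV_n\ge\max\{(\omega-\delta/4)\delta/4,\ \kappa\omega^2\}.$$
Now let $\omega\uparrow\Delta/2$ and use $\delta\le\Delta$. The argument for family (I) allowed exact values of $c(\theta)$, which proves the last assertion. ∎

**Remark 3.1.** Corollary 3.1(i) extends the optimality of Chen and Shao's value $D^2$ from three families of estimators to all adaptive procedures, in the local minimax sense. It also attains $D^2$ with at most $n$ draws and no evaluation of $c(\theta)$. Part (ii) lowers this value by the factor $\kappa$ for every pair of densities. Part (iii) runs from $D_w^2$ at $\kappa=1$ to $D^2$ as inner draws become free.

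**Remark 3.2.** When $\delta$ is much smaller than $\Delta$, the bound $\delta\Delta/16$ is much larger than $\delta^2$. So no pointwise procedure in the setting of Theorem 3.3 attains $D^2$ uniformly, even with exact values of $c(\theta)$ at all sampled points. Chen and Shao's optimal RIS algorithm is not subject to this bound, because it places $c(\theta)$ inside the sampling density.

**Remark 3.3.** Changes of variable (Meng and Schilling (2002)) and normalized proposals (as in Owen (2025)) exploit knowledge of Lebesgue measure. They can go below the bounds of Theorem 3.1 at $b=1$, but are in general inconsistent for other $b$. Theorem 3.3 covers such methods whenever they are pointwise.

**Remark 3.4.** The reduction of an optimal design problem to an $L^1$ minimization goes back to Elfving (1952). A related link between optimal design and transport appears in the mass optimization of Bouchitté and Buttazzo (2001). Tilting the baseline measure is also the method behind the lower bounds of Micaletto (2026) and Guo et al. (2026). Sampling by competing exponential clocks is a standard device.

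## 4. Implementation Issues

The design in Lemma 3.3 depends on unknown quantities. Both algorithms below use a pilot stage, as Chen and Shao (1997b) do for $r$. Put $N_1=\lceil\sqrt n\rceil$. For the finitely many $n$ at which the steps are undefined or unaffordable, report 1.

The first algorithm takes a list of step designs indexed by $j$. For design $j$, let $K_j$ be an upper bound for $1+M$, $q/s$, $|A|$ and $|C|$. Since $f_1,f_2\le s$, such a bound can be computed from $M$ and the step functions alone.

**Algorithm: Selection**

*Step 1.* For each $j\le\log n$ with $K_j\le\log n$, generate $N_1$ replicates and compute $\hat v_j=(1+M)\hat\sigma^2$. Set $\hat v_j=\infty$ if this is undefined.

*Step 2.* Choose a design with the smallest $\hat v_j$. Spend the remaining budget on new replicates of it, allowing $1+M$ for each, and report (2.1).

**Proposition 4.1.** *This procedure is pointwise and has $ARE^2_\theta\le\inf_jv_j$. If all listed designs use the given weight $w$, then also $ARE^2_{\theta,\psi}\le\inf_jv_j$.*

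**Proof.** Consider factors $b$ of the relevant kind with $|\log b|\le1$. Every listed design has $E_bA/E_bC=r_b$. Moreover,
$$e^{-2}r\le r_b\le e^2r,\qquad E_bC\ge\frac{e^{-2}c_2}{K_j(1+c_1+c_2)}.$$
For large $n$, Lemma 3.1 therefore applies in both steps, uniformly in $b$ and over the designs examined.

Let $v_j(b)$ be the value of $v_j$ under $b$. Outside an event of probability at most $n^{-2}\log n$, all examined designs satisfy $|\hat v_j-v_j(b)|\le n^{-1/10}\log n$. All examined $v_j(b)$ are bounded by a fixed power of $\log n$, and Step 1 costs $O(\sqrt n\log^2n)$. Applying Lemma 3.1 conditionally on Step 1, we obtain for each fixed $j$
$$nE_b(\hat r_n/r_b-1)^2\le v_j(b)+o(1),$$
uniformly in $b$.

One replicate of design $j$ uses a bounded number of draws. Its likelihood ratio under $b$ thus tends uniformly to one as $\sup|\log b|\to0$. Since $A$ and $C$ are bounded, $v_j(b)\to v_j$. Take the infimum over $j$. ∎

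This algorithm shows that the optimum is attainable, but we do not propose it for routine computation. The next algorithm, for the setting of Theorem 3.3, involves no search and does not use $\delta$, $\Delta$ or $r_0$. Put $\epsilon=(\log n)^{-1/2}$ and $m=\lceil1/\kappa\rceil$.

**Algorithm: Two-Level RIS**

*Step 1.* Take $N_1$ joint draws from $f_1+f_2$. Compute (2.1) with $A=f_1/(f_1+f_2)$ and $C=f_2/(f_1+f_2)$. Project the result onto $[\epsilon,1/\epsilon]$ and call it $\tau$.

*Step 2.* Let $q=|f_1-\tau f_2|+\epsilon(f_1+\tau f_2)$. For one replicate, take a joint draw from $q$ and $m-1$ further draws of $\psi$ from $q$ at the same $\theta$. Let $A$ and $C$ be the averages of $f_1/q$ and $f_2/q$ over these $m$ points.

*Step 3.* Generate as many replicates as the remaining budget allows, and report (2.1).

**Proposition 4.2.** *This procedure is pointwise, and*
$$\limsup_n\ \sup_{\mathcal P}\ nE(\hat r_n/r-1)^2\le\{1+\kappa(m-1)\}\,\Delta\Big(\delta+\frac{\Delta-\delta}m\Big)\le2\Delta(\delta+\kappa\Delta). \tag{4.1}$$

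**Proof.** In Step 1, $A,C\le1$ and $EC\ge1/(1+r_0)$. In Step 2, given $\tau$, we have $A,C\le\epsilon^{-2}$ and $EC\ge1/\{2(r_0+1/\epsilon)\}$. In both steps $EA/EC=r$. For large $n$, Lemma 3.1 thus applies to both steps uniformly over $\mathcal P$. In particular, $|\tau/r-1|\le\epsilon/2$ except with probability at most $n^{-2}$. The exceptional event contributes $o(1)$ to (4.1), because $\sigma^2$ is bounded by a power of $\log n$.

Suppose that $|\tau/r-1|\le\epsilon/2$, and put $z=\int q/c_1$. Then $z\le D_w+3\epsilon$ and $|f_1-rf_2|\le q$. The variable $Y$ is the average of $m$ values of
$$y=z(f_1-rf_2)/q,$$
which are independent given $\theta$ and satisfy $|y|\le z$. Their conditional mean $\bar y(\theta)$ satisfies
$$E|\bar y|=\frac1{c_1}\int\Big|\int(f_1-rf_2)\,d\psi\Big|\,d\theta=D .$$
Hence
$$\sigma^2=(1-1/m)E\bar y^2+Ey^2/m\le(1-1/m)zD+z^2/m .$$
A replicate costs $1+\kappa(m-1)$, and the pilot costs $o(n)$. This proves the first inequality. The second follows from $\kappa(m-1)<1$ and $1/m\le\kappa$. ∎

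## 5. Examples

### 5.1. Cheap draws of the common parameter

Under $\pi_2$, let $\theta\sim N(0,1)$, and let $\psi_1,\dots,\psi_d$ be independent $N(\theta,1)$ given $\theta$. Let $\pi_1=N(\mu,1)$ with $\mu\ne0$. Then $D=4\Phi(|\mu|/2)-2$, where $\Phi$ is the standard normal distribution function. Suppose that a draw of $\theta$ given $\psi$ costs $\kappa=1/(d+1)$, its share of the coordinates.

For the weight $\pi_2(\psi|\theta)$, formulas (3.4) and (3.7) give the optimal error
$$\{(1-\sqrt\kappa)D'+\sqrt\kappa D\}^2,\qquad D'=4\Phi\Big(\frac{|\mu|}2\sqrt{\frac d{d+1}}\Big)-2 .$$
Here $D'$ is the $L^1$ distance between the $\psi$ marginals. This error tends to $D^2$ as $d\to\infty$, so with this weight the cheap draws give almost no gain.

Using a maximal coupling in (3.6) gives instead
$$\pi_1w_{opt}=\min(\pi_1,\pi_{21})\,\pi_2(\psi|\theta)+\frac2D(\pi_1-\pi_{21})_+\int(\pi_{21}-\pi_1)_+(\theta')\,\pi_2(\psi|\theta')\,d\theta' .$$
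The optimal error for this weight is $D^2/(d+1)$. The conditional density can therefore be worse than the optimal weight by an arbitrarily large factor.

### 5.2. A diffuse weight

Let $\pi_2$ be standard normal on $R^{1+d}$, and let $\pi_1=N(0.1,1)$. Let $w$ be a centered normal density whose variance tends to infinity, as when a vague prior serves as the weight. Then $D\approx0.080$ and $D_w\to2$. Suppose that inner draws of $\psi$ cost $\kappa=0.01$. Table 1 evaluates the formulas in this limit; it involves no simulation.

Table 1. Asymptotic relative mean-square error per unit cost

| Method | Error |
|---|---|
| Optimal RIS with weight $w$ and no inner draws | 4 |
| Two-Level RIS, bound (4.1) | at most 0.40 |
| Optimum for weight $w$, Corollary 3.1(iii) | 0.074 |
| Optimum when the weight is also learned, (3.5) | 0.0064 |

The explicit algorithm improves on optimal RIS with the same weight by a factor of at least ten, with all inner draws counted.

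## 6. Conclusions

For exact joint and conditional draws at given costs, the local minimax error of estimating $r$ in the unknown-baseline model is $4W^2(\pi_1,\pi_{21})$. An optimal weight is obtained by transporting the conditional density along an optimal coupling. Chen and Shao's value $D^2$ is the special case of joint draws alone. For pointwise procedures with inner draws of $\psi$, the worst-case asymptotic error over $\mathcal P$ has order $\Delta(\delta+\kappa\Delta)$, and Two-Level RIS attains this order.

The results assume that joint draws are available and that the cost of a draw depends only on its block. They do not account for the mixing time of a Markov chain used to produce a draw. The sharp constant in Theorem 3.3 remains open.

## References

Bouchitté, G. and Buttazzo, G. (2001). Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.* **3**, 139-168.

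Chak, M., Lelièvre, T., Stoltz, G. and Vaes, U. (2023). Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.

Chen, M.-H. and Shao, Q.-M. (1997a). Estimating ratios of normalizing constants for densities with different dimensions. *Statist. Sinica* **7**, 607-630.

Chen, M.-H. and Shao, Q.-M. (1997b). On Monte Carlo methods for estimating ratios of normalizing constants. *Ann. Statist.* **25**, 1563-1594.

De Palma, G., Marvian, M., Trevisan, D. and Lloyd, S. (2021). The quantum Wasserstein distance of order 1. *IEEE Trans. Inform. Theory* **67**, 6627-6643.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23**, 255-262.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59-79.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16**, 1069-1112.

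Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. *Ann. Statist.* **26**, 2128-2156.

Guédon, T., Baey, C. and Kuhn, E. (2024). Estimation of ratios of normalizing constants using stochastic approximation: the SARIS algorithm. arXiv:2408.13022.

Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *J. Roy. Statist. Soc. Ser. B* **65**, 585-618.

Meng, X.-L. and Schilling, S. (2002). Warp bridge sampling. *J. Comput. Graph. Statist.* **11**, 552-586.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* **6**, 831-860.

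Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Owen, A. B. (2025). Zero variance self-normalized importance sampling via estimating equations. arXiv:2510.00389.

Torrie, G. M. and Valleau, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* **23**, 187-199.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society, Providence.

Xing, H. (2022). Improving bridge estimators via $f$-GAN. *Statist. Comput.* **32**; arXiv:2106.07462.
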